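\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A Short Proof of Controllability of the 1-D Zero-Flux
Fokker-Planck Equation to Positive Lipschitz Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Fokker-Planck equation on an interval, with zero
flux at the endpoints, can be steered exactly by a bounded drift in any
prescribed time. The initial state is any square-integrable probability density.
The target is any Lipschitz probability density with a positive lower bound.
This contains the theorem of Elamvazhuthi, Kuiper, and Berman. The trajectory is
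a convex combination of the target and the uncontrolled heat flow, and the drift
is given by one formula that involves no derivative of the heat flow. The proof
uses no spectral gap, feedback iteration, or gradient estimate, and its explicit
bound on the drift does not depend on the initial density.
\end{abstract}

\section{INTRODUCTION}

A large swarm of independent, noisy agents can be described by the probability
density of one agent. This density obeys a Fokker-Planck equation whose drift is
the commanded velocity. A basic question about the model is which densities can
be reached in finite time when the velocity is bounded and the agents are
confined to a bounded region.

Controllability of the Fokker-Planck equation was studied on $\mathbb{R}^d$ in
\cite{blaq,daipra} and on the torus in \cite{porretta}. Later work treats
localized drifts \cite{duprez} and McKean-Vlasov dynamics \cite{barbu}.
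Elamvazhuthi, Kuiper, and Berman \cite[Theorem IV.10]{ekb} showed that, on an
interval with zero-flux boundary condition, bounded drifts reach every strictly
positive density in $W^{2,\infty}$. They run the heat equation to make the state
positive, run a second semigroup to enter the domain of a third generator, and
then apply infinitely many feedback laws of increasing gain. A spectral gap and
graph-norm estimates keep the drift bounded. The semigroup approach was extended
in \cite{ekkb} to $W^{1,\infty}$ targets and to $C^{1,1}$ or convex domains.

A shorter route comes from Moser's method \cite{moser}: join two positive
densities by a segment and solve a divergence equation for the velocity. See
\cite{capo} and \cite[Chapter 8]{notes} for its use in control, and
\cite{achdou,patra} for related constructions in mean-field planning and
statistical physics. For the present problem, one would run the heat equation,
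stop at a positive state $g$, follow the segment from $g$ to the target, and
cancel the diffusion with the drift. We have not seen this argument written out
for the theorem of \cite{ekb}, but we regard it as known, and it is the simplest
earlier approach of which we are aware. It joins two trajectories and needs two
estimates: a lower bound on $g$ and an upper bound on its gradient.

In this work, we interpolate between the target and the \emph{running} heat
flow. The diffusion of that flow then never has to be canceled. As a result, the
gradient estimate drops out, and one identity verifies the equation on the whole
time interval (Theorem \ref{main}). The initial waiting period is taken from
\cite{ekb}, and the divergence equation from \cite{moser}. Treating the density
and its momentum as the unknowns of a linear equation follows \cite{bb}. Our
contribution is the choice of trajectory. The proof is self-contained. As a
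by-product, the same formula handles positive $W^{1,\infty}$ targets on bounded
connected Lipschitz domains, where the gradient estimate can fail
(Theorem \ref{lip}).

\section{PROBLEM FORMULATION}

An agent with position $Z(t)\in[0,1]$ and commanded velocity $v$ is modeled by
\[
dZ = v(Z,t)\,dt+\sqrt{2}\,dW+d\psi ,
\]
where $W$ is a Wiener process and $\psi$ reflects the agent at the endpoints.
This model serves only as motivation. We work with its forward equation,
\begin{equation}\label{fp}
\begin{aligned}
&y_t=(y_x-vy)_x &&\text{in }(0,1)\times(0,T],\\
&y_x-vy=0 &&\text{on }\{0,1\}\times(0,T],\\
&y(\cdot,0)=y_0 &&\text{in }(0,1).
\end{aligned}
\end{equation}
A \emph{probability density} is a nonnegative function with integral $1$.

\begin{problem}\label{prob}
For a time $T>0$ and probability densities $y_0$ and $f$, find a bounded drift
$v$ for which the solution of \eqref{fp} equals $f$ at time $T$.
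\end{problem}

\section{PRELIMINARIES AND NOTATION}

Function spaces are real and are taken over $(0,1)$ unless another domain is
shown. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner
product and norm of $L^2$, and $\|\cdot\|_\infty$ for the essential supremum
norm. The space $W^{1,\infty}$ consists of the Lipschitz functions, and $H^1_0$
of the $H^1$ functions that vanish at both endpoints. We abbreviate $y(\cdot,t)$
to $y(t)$.

For a bounded measurable $v$, the operator in \eqref{fp} is
\begin{align*}
A(t)p&=(p_x-v(t)p)_x,\\
\mathcal{D}(A(t))&=\{p\in H^1:\ p_x-v(t)p\in H^1_0\}.
\end{align*}
A \emph{test function} is a $\phi\in C^2[0,1]$ with $\phi_x(0)=\phi_x(1)=0$. For
such $\phi$ and for $p\in\mathcal{D}(A(t))$, two integrations by parts give
\begin{equation}\label{parts}
\langle A(t)p,\phi\rangle=\langle p,\phi_{xx}+v(t)\phi_x\rangle .
\end{equation}
A \emph{mild solution} of \eqref{fp} is a function $y\in C([0,T];L^2)$ such that
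\begin{equation}\label{mild}
\langle y(t)-y_0,\phi\rangle
=\int_0^t\langle y(s),\phi_{xx}+v(s)\phi_x\rangle\,ds
\end{equation}
for all $t\in[0,T]$ and all test functions $\phi$.

A \emph{classical solution} is a function
$y\in C([0,T];L^2)\cap C^1((0,T];L^2)$ with $y(0)=y_0$ such that
$y(t)\in\mathcal{D}(A(t))$ and $y_t=A(t)y$ for $t>0$. Integrating \eqref{parts}
in time shows that a classical solution is mild.

In \cite{ekb}, mild solutions are defined by
$y(t)=y_0+A\int_0^t y(s)\,ds$, applied successively on intervals where the
operator is constant. By \eqref{parts}, such solutions of \eqref{fp} satisfy
\eqref{mild}. So does the closed-loop trajectory built there, which is piecewise
classical. We will construct a classical solution and prove uniqueness in the
larger class \eqref{mild}.

\section{CONTROLLABILITY ANALYSIS}

We first record two standard facts, with their proofs, and then solve
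Problem \ref{prob}.

\begin{lemma}\label{uniq}
For bounded measurable $v$, equation \eqref{fp} has at most one mild solution.
\end{lemma}

\begin{proof}
Let $z$ be the difference of two mild solutions. For $n\ge1$, put
\[
a_n=\langle z,\sqrt2\cos n\pi x\rangle,\qquad
b_n=\langle vz,\sqrt2\sin n\pi x\rangle .
\]
By \eqref{mild}, $\langle z,1\rangle=0$, and $a_n$ is absolutely continuous with
$a_n(0)=0$ and $a_n'=-(n\pi)^2a_n-n\pi b_n$. Hence
\[
(a_n^2)'=-2(n\pi a_n)^2-2(n\pi a_n)b_n\le \tfrac12 b_n^2 .
\]
Integrate in time and sum over $n$. Parseval's identity gives
\[
\|z(t)\|_2^2\le\tfrac12\|v\|_\infty^2\int_0^t\|z(s)\|_2^2\,ds,
\]
so $z=0$ by Gronwall's inequality.
\end{proof}

\begin{lemma}\label{heat}
Let $y_0\in L^2$ be a probability density. There is a $u\in C([0,T];L^2)$ with
$u(0)=y_0$ that is smooth and positive on $[0,1]\times(0,T]$ and, for $t>0$,
satisfies
\[
u_t=u_{xx},\quad u_x(0,t)=u_x(1,t)=0,\quad \int_0^1u\,dx=1 .
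\]
For $T/2\le t\le T$, it obeys
\[
u\ \ge\ c_T:=(4\pi T)^{-1/2}e^{-1/(2T)} .
\]
\end{lemma}

\begin{proof}
Extend $y_0$ to an even, $2$-periodic function and set
\[
u(x,t)=\frac{1}{\sqrt{4\pi t}}\int_{\mathbb{R}}
e^{-(x-\xi)^2/(4t)}\,y_0(\xi)\,d\xi .
\]
This Gaussian convolution is smooth and solves the heat equation for $t>0$, and
it tends to $y_0$ in $L^2$ as $t\to0$. It is even about $0$ and about $1$. Thus
$u_x$ vanishes at these points, and $\int_0^1u\,dx$ is constant. For
$x\in[0,1]$, keeping only $\xi\in(0,1)$ in the integral gives
$u(x,t)\ge(4\pi t)^{-1/2}e^{-1/(4t)}$.
\end{proof}

\begin{theorem}\label{main}
Let $T>0$, and let $y_0\in L^2$ and $f\in W^{1,\infty}$ be probability densities
with $f\ge k$ for some constant $k>0$. Then there is a
$v\in L^\infty(0,T;L^\infty)$ for which \eqref{fp} has a unique mild solution
$y$, this solution is classical, and $y(T)=f$. Moreover,
\begin{equation}\label{bound}
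\|v\|_\infty\le\Big\|\frac{f_x}{f}\Big\|_\infty+\frac{4}{T\min\{k,c_T\}} .
\end{equation}
\end{theorem}

\begin{proof}
Take $u$ from Lemma \ref{heat}, and let
\begin{align*}
\theta(t)&=\big(\max\{0,\,2t/T-1\}\big)^2,\\
w(x,t)&=\int_0^x\big(u(\xi,t)-f(\xi)\big)\,d\xi .
\end{align*}
Since $u(t)$ and $f$ are probability densities, $|w|\le1$ and $w$ vanishes at
$x=0$ and $x=1$. Define $y$ for $t\ge0$, and $v$ for $t>0$, by
\begin{equation}\label{control}
\boxed{\;y=(1-\theta)u+\theta f,\qquad v=\frac{\theta f_x+\theta' w}{y}.\;}
\end{equation}
Then $y\in C([0,T];L^2)\cap C^1((0,T];L^2)$, with $y(0)=y_0$ and $y(T)=f$.

For $t\le T/2$, we have $v=0$. For $t\ge T/2$, we have $y\ge\theta f$,
$y\ge\min\{k,c_T\}$, and $0\le\theta'\le4/T$. This proves \eqref{bound}.

For $t>0$, the function $y(t)$ is Lipschitz, and
\begin{equation}\label{flux}
y_x-vy=(1-\theta)u_x-\theta' w .
\end{equation}
The right-hand side is $C^1$ in $x$ and vanishes at both endpoints. Its
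$x$-derivative is
\[
(1-\theta)u_t+\theta'(f-u)=y_t .
\]
So $y$ is a classical solution of \eqref{fp}. By Lemma \ref{uniq}, it is the
only mild solution.
\end{proof}

The proof of the main result is now complete, and nothing below is used in it.

\begin{remark}[The hypotheses]
Since $W^{2,\infty}\subset W^{1,\infty}$, Theorem \ref{main} contains
\cite[Theorem IV.10]{ekb}. The printed statement of that theorem leaves the
conditions $\int_0^1y_0\,dx=1$ and $f\ge k>0$ implicit. They appear in Problem
II.2 and in the abstract of \cite{ekb}, respectively, and the proof there uses
both.

Neither can be dropped. Taking $\phi=1$ in \eqref{mild} shows that mass is
conserved. For the second condition, extend $y_0$ evenly and $v$ oddly, with
period $2$. For bounded $v$, the fundamental solution of $y_t=y_{xx}-(vy)_x$ on
$\mathbb{R}\times(0,T]$ is at least $C^{-1}t^{-1/2}e^{-C(x-\xi)^2/t}$ for some
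$C>0$ \cite{aronson}. Hence $y(T)$ always has a positive lower bound.
\end{remark}

\begin{remark}[Comparison with Moser's segment]
Suppose that $u$ is frozen at $g=u(T/2)$ for $t\ge T/2$. The numerator of $v$ in
\eqref{control} then acquires the extra term $(1-\theta)g_x$, which must be
bounded separately. On an interval this is an easy additional step. On a domain
with a re-entrant corner, however, $\nabla g$ can be unbounded. Formula
\eqref{control} has no such term. We used the smoothness of $u$ only to write
the equation pointwise, and the weak form of the same computation gives the next
result.
\end{remark}

\begin{theorem}\label{lip}
Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded connected Lipschitz
domain, and let $T>0$. Let $y_0\in L^2(\Omega)$ and $f\in W^{1,\infty}(\Omega)$
be probability densities with $f\ge k>0$. Then there is a
$v\in L^\infty(\Omega\times(0,T))^d$ such that the unique weak solution of
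$y_t=\nabla\cdot(\nabla y-vy)$, with zero normal flux and $y(0)=y_0$, satisfies
$y(T)=f$.
\end{theorem}

The appendix defines weak solutions and gives the proof.

\section{CONCLUSION}

A bounded drift steers the zero-flux Fokker-Planck equation on an interval from
any $L^2$ probability density to any strictly positive Lipschitz one. This
follows from the flux identity \eqref{flux} and the positivity of the Gaussian.
The drift is explicit, and its bound is uniform in the initial density. We have
not tried to optimize the dependence of this bound on $T$.

\section{APPENDIX}

\subsection{Proof of Theorem \ref{lip}}

A \emph{weak solution} is a function $y\in L^2(0,T;H^1(\Omega))$ with
$y_t\in L^2(0,T;H^1(\Omega)')$ and $y(0)=y_0$ such that
\[
\langle y_t,\phi\rangle=-\int_\Omega(\nabla y-vy)\cdot\nabla\phi\,dx
\]
for all $\phi\in H^1(\Omega)$ and almost every $t$. Here the brackets denote the
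duality pairing. We use three published facts.

\begin{enumerate}
\item[(a)] For bounded measurable $v$ and $y_0\in L^2(\Omega)$, there is exactly
one weak solution, and it lies in $C([0,T];L^2(\Omega))$. This is a case of
J.-L.~Lions' theorem \cite[Theorem 10.9]{brezis}.
\item[(b)] The Neumann heat kernel of $\Omega$ lies between two positive
constants for $t\in[T/2,T]$. This is contained in the two-sided Gaussian bounds
of \cite{bass,gyrya}.
\item[(c)] For $1<p<\infty$, there is a bounded linear map $\mathcal{B}$, due to
Bogovski\u{\i}, from the mean-zero functions in $L^p(\Omega)$ to
$W_0^{1,p}(\Omega)^d$, with $\nabla\cdot\mathcal{B}h=h$
\cite[Section III.3]{galdi}.
\end{enumerate}

\begin{proof}
Let $u$ be the weak solution for $v=0$. Taking $\phi=1$ shows that $u(t)$ has
integral $1$. By (b), $u$ lies between two positive constants for $t\in[T/2,T]$.
Fix a finite $p>d$. On $[T/2,T]$, the map $t\mapsto u(t)$ is continuous in
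$L^2(\Omega)$ and bounded in $L^\infty(\Omega)$, so it is continuous in
$L^p(\Omega)$. By (c) and Morrey's embedding, $w=\mathcal{B}(u-f)$ is continuous
on $\overline\Omega\times[T/2,T]$.

Define $\theta$ and $y$ as in Theorem \ref{main}. Set
$v=(\theta\nabla f+\theta'w)/y$ for $t\ge T/2$, and $v=w=0$ for $t<T/2$. Then
$v$ is bounded, $y$ has the regularity required of a weak solution, and
$\nabla y-vy=(1-\theta)\nabla u-\theta'w$. Since $w$ has zero trace, every
$\phi\in H^1(\Omega)$ satisfies
\begin{multline*}
-\int_\Omega(\nabla y-vy)\cdot\nabla\phi\,dx\\
=(1-\theta)\langle u_t,\phi\rangle+\theta'\int_\Omega(f-u)\phi\,dx
=\langle y_t,\phi\rangle .
\end{multline*}
Also $y(0)=y_0$ and $y(T)=f$. By (a), $y$ is the unique weak solution.
\end{proof}

\end{document}
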